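\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}

\title{A Short Proof of the Folk Theorem for\\ Repeated Games on 2-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Players located on a network repeat a finite game. Each sees the actions of her neighbors and can broadcast costless messages, chosen from a continuum, to any subset of them. Suppose that the network is 2-connected and that the set of feasible, strictly individually rational payoffs has nonempty interior. Benso's folk theorem states that every payoff in this set is then a perfect Bayesian equilibrium payoff for all discount factors close enough to one. We give a simpler proof. A comparison of two histories shows that everyone can recover each action profile after a fixed delay, provided that at most one player lies per stage and no random key is guessed. Interleaving copies of a perfect-monitoring equilibrium makes the delay harmless.
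\end{abstract}

\noindent\textbf{Keywords:} Folk theorem, Networks, Private monitoring, Reliable communication.

\medskip
\noindent\textbf{JEL Codes:} C72, C73

\section*{Introduction}

When monitoring and communication are local, news of a deviation must pass through players who may prefer to suppress it or to invent it. Sequential rationality adds to the difficulty: a player must be willing to conform after others have lied, so the news has to survive lies told by different players at different stages. Benso \cite{Benso} gives a folk theorem in perfect Bayesian equilibrium (PBE) for this setting, on 2-connected networks and under the usual interiority condition. The strategy in that paper has four phases. Its protocol has rules for detecting lies, correcting omissions and decoding accusations. The protocol is analyzed cycle by cycle, once to exclude false news and once to show that true news spreads, and incentives are then checked phase by phase.

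We prove the same theorem in two steps. First, the players tell their neighbors what they have seen at every stage, whether or not anyone has deviated. Nobody makes accusations or tries to identify liars. To see that this suffices, take two histories with different actions at some stage, and consider the set of players whose records differ in the two. This set can stop growing only if its boundary consists of exactly two players, who do all the lying. Everyone else is then honest, and a random key carried around one of the two makes the set grow again. Thus every action profile becomes known to all within a fixed number $L$ of stages. This one argument replaces both lemmas of \cite{Benso}, and it works directly on the graph.

Second, the players treat the $L$ residue classes of stages as $L$ separate repeated games. Each has perfect monitoring, so the classical folk theorem applies to it as it stands. We need no punishment or reward phases of our own, no estimates on the discount factor, and no special treatment of mixed minmax actions. We also specify strategies and beliefs at every private history.

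\medskip
\noindent\textbf{Related literature.}
The folk theorem under perfect monitoring is due to Fudenberg and Maskin \cite{FM86,FM91}. It is the only result on repeated games that we use, and \cite{Benso} relies on their work as well. For games in which players observe their neighbors, Ben-Porath and Kahneman \cite{BK} and Laclau \cite{Laclau} allow communication among all players, while Renault and Tomala \cite{RT} identify the role of 2-connectedness for Nash equilibria. Benso credits the four-player case of the theorem to a working paper of Laclau.

The closest work on the communication problem is by Laclau, Renou and Venel \cite{LRV}, whose protocol is adapted in \cite{Benso}. From them we take the random keys broadcast to selected neighbors, the blocks of $2n-3$ stages, and the observation that a key travels freely while its issuer is the one lying. We use no result of either paper. Reporting everything and reasoning about indistinguishable histories are standard in distributed computing \cite{PSL,HM}. Preparing one secret for each possible statement is the idea of Lamport's one-time signatures \cite{Lamport}. Interleaving is due to Ellison \cite{Ellison}, and Fudenberg, Ishii and Kominers \cite{FIK} apply it to observation lags. Our contribution is the combination of these tools and the boundary argument of Lemma~\ref{lem:agree}.

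\medskip
Sections~\ref{sec:model} and~\ref{sec:main} give the model and the theorem. Section~\ref{sec:strategy} defines the strategy, Section~\ref{sec:properties} states its properties, and Section~\ref{sec:proof} proves the theorem. The two lemmas are proved in the appendices.

\section{The model}\label{sec:model}

The model is that of \cite{Benso}. Its data are:
\begin{itemize}
\item[-] a set of players $N=\{1,\dots,n\}$, with $n\ge2$;
\item[-] finite action sets $A_i$ and payoff functions $u_i:A\to\mathbb{R}$, where $A=\prod_i A_i$;
\item[-] an undirected graph $G$ on $N$, in which $\Nb_i$ is the set of neighbors of $i$;
\item[-] a message set $\mathcal{M}_{i,X}$ for each player $i$ and each nonempty $X\subseteq\Nb_i$. These may be any uncountable standard Borel spaces, such as $[0,1]$ or the sets used in \cite{Benso}.
\end{itemize}
At each stage $t=1,2,\dots$ the players move simultaneously. A move of player $i$ consists of an action $a_i^t$ and, for each nonempty $X\subseteq\Nb_i$, one message broadcast to all members of $X$. She then observes her neighbors' actions, the messages sent to sets that contain her, and her own payoff. Recall is perfect. In the game $\Gamma_\delta(G,u)$ she maximizes the expectation of $(1-\delta)\sum_{t\ge1}\delta^{t-1}u_i(a^t)$.

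A \emph{history} lists all moves up to some stage, and the \emph{private history} $h_i$ is what $i$ has done and observed in it. Strategies are Borel behavior strategies. A \emph{belief} at $h_i$ is a probability distribution on the histories compatible with $h_i$. As in \cite{Benso}, PBE is meant in the sense of \cite[Chapter 4]{Gibbons}. It consists of a strategy profile and a belief at every private history, such that:
\begin{itemize}
\item[-] at every private history, the player's continuation strategy is optimal given her belief and the strategies of the others;
\item[-] Bayes' rule is used wherever possible, on and off the path. That is, after any private history and any move of hers, a player's next belief is, for almost every observation, the conditional distribution derived from her current belief, that move and the strategies of the others.
\end{itemize}

We normalize to zero each independent minmax level,
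\[
\min_{\alpha_{-i}\in\prod_{j\ne i}\Delta(A_j)}\ \max_{a_i\in A_i}u_i(a_i,\alpha_{-i})=0,
\]
and write $V^*=\{v\in\operatorname{co}u(A): v_i>0\text{ for all }i\}$.

\section{The main result}\label{sec:main}

Let $G_{-i}$ be the graph left when player $i$ is deleted.

\begin{definition}
A connected graph $G$ is 2-connected if every $G_{-i}$ is connected.\footnote{Connectedness of $G$ itself is left implicit in \cite{Benso}. It is automatic for $n\ge3$, and for $n=2$ it says that the two players are neighbors.}
\end{definition}

Let $\Gamma^{\mathrm{pm}}_\beta(u)$ be the ordinary repeated game with discount factor $\beta$, in which realized action profiles are public and there is neither communication nor public randomization.

\begin{theorem}[Fudenberg and Maskin \cite{FM91}]\label{thm:FM}
Suppose that $V^*$ has nonempty interior, and let $v\in V^*$. There is $\bar\beta\in(0,1)$ such that $\Gamma^{\mathrm{pm}}_\beta(u)$ has a subgame perfect equilibrium with payoff $v$ whenever $\bar\beta<\beta<1$.
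\end{theorem}

The result to be proved is Theorem 2 of \cite{Benso}.

\begin{theorem}\label{thm:main}
Suppose that $G$ is 2-connected and that $V^*$ has nonempty interior, and let $v\in V^*$. There is $\bar\delta\in(0,1)$ such that $\Gamma_\delta(G,u)$ has a PBE with payoff $v$ whenever $\bar\delta<\delta<1$.
\end{theorem}

If $n=2$, monitoring is perfect and Theorem~\ref{thm:FM} applies, with messages ignored. From now on $G$ is 2-connected and $n\ge3$, so every player has at least two neighbors. Set
\[
L=1+(n-3)(2n-3).
\]

\section{The equilibrium strategy}\label{sec:strategy}

Fix $\delta$ and a subgame perfect equilibrium $\pi$ of $\Gamma^{\mathrm{pm}}_\beta(u)$, where $\beta=\delta^L$. We build from it a strategy profile $\sigma^*$ of $\Gamma_\delta(G,u)$.

\subsection*{Communication protocol}

Each player $i$ keeps a \emph{log}. Its value after stage $t$ is denoted by $\lambda_i^t$, and $\lambda_i^0$ is empty. Stage $t$ runs as follows.

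\begin{itemize}
\item \textbf{Keys.} A \emph{label} of stage $t$ is a tuple $\ell=(t,p,r,j,w)$, where $r$ and $j$ are distinct neighbors of $p$ and $w$ is a possible value of $\lambda_r^{t-1}$. We call $p$ the \emph{issuer}, $r$ the \emph{witness} and $j$ the \emph{checker}. For each label, the issuer draws an independent uniform \emph{key} $x_\ell\in[0,1]$ and broadcasts it to the set $\{r,j\}$.

\item \textbf{Announcements.} Each player $i$ \emph{announces}, that is, broadcasts to $\Nb_i$, her log $\lambda_i^{t-1}$ and the following pairs:
\begin{itemize}
\item[(a)] $(\ell,x_\ell)$, for every label $\ell=(s,p,i,j,w)$ with $s<t$ and $w=\lambda_i^{s-1}$;
\item[(b)] every pair $(\ell,x)$ announced at an earlier stage by a neighbor of hers other than the issuer of $\ell$.
\end{itemize}

\item \textbf{Logs.} The checker of $\ell$ \emph{confirms} $\ell$ if a neighbor of hers other than the issuer announces $(\ell,x_\ell)$. The new log $\lambda_i^t$ consists of $\lambda_i^{t-1}$ and three items from stage $t$: the actions of $i$ and her neighbors, the logs announced by her neighbors, and the labels that she confirms.
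\end{itemize}

Thus a witness releases only the keys labeled with her true log, and released keys are passed on. Logs contain labels but never keys. A possible value of a log is any record of the above format. By induction, there are finitely many possible logs and labels at each stage.

A player who departs from the protocol may issue any numbers in $[0,1]$ as keys. She may announce any possible value of her log, and any finite set of pairs $(\ell,x)$ with $\ell$ a label of an earlier stage and $x\in[0,1]$. We also give the message to every set $X$ a \emph{spare field} in $[0,1]$, which the protocol sets to $0$. The messages that $i$ can send to $X$ at stage $t$ then form an uncountable standard Borel space, which we identify with $\mathcal{M}_{i,X}$ by a Borel bijection. So there are no other messages to consider, and keys and logs are defined in every history. Even when the issuer deviates, the witness and the checker receive the same key.

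\subsection*{Admissible histories}

The key $x_\ell$ becomes \emph{exposed} at the first stage at which a player other than its issuer announces $(\ell,x_\ell)$. Any such player at that stage is said to \emph{expose} it. Two facts follow at once from the definitions:
\begin{equation}\label{eq:expose}
\begin{gathered}
\text{a player who follows the protocol can expose a key only through rule (a);}\\
\text{a label cannot be confirmed while its key is unexposed.}
\end{gathered}
\end{equation}

\begin{definition}
A history is \emph{admissible} if one can name a player at each stage, the \emph{suspect} of that stage, so that:
\begin{itemize}
\item[\rm(A1)] at each stage, the messages of all players except the suspect follow the protocol;
\item[\rm(A2)] if a key was issued by a player who was not then the suspect, and it is exposed, then its witness or its checker is among those who expose it.
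\end{itemize}
A private history is \emph{regular} if it is compatible with some admissible history.
\end{definition}

Admissibility places no restriction on actions. Initial segments of admissible histories are admissible, so an irregular private history stays irregular forever.\footnote{Regularity is preserved when one permutation of $[0,1]$ is applied to all keys and announced numbers. It therefore depends only on discrete data, on which spare fields vanish, and on which of finitely many numbers coincide. In particular, it is a Borel property.}

\subsection*{Actions}

For each stage $t$, let
\[
g^t=(\dots,a^{t-2L},a^{t-L})
\]
list the action profiles of the earlier stages congruent to $t$ modulo $L$. We regard $g^t$ as a history of $\Gamma^{\mathrm{pm}}_\beta(u)$. It is empty for $t\le L$. Fix also a mixed Nash equilibrium $\alpha$ of the stage game. At stage $t$, the strategy $\sigma_i^*$ is as follows.
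\begin{itemize}
\item[-] If her private history is regular, player $i$ follows the protocol. She takes an admissible history of length $t-1$ that gives her the log $\lambda_i^{t-1}$, one such history being fixed in advance for each log. She reads from it the list $\hat g^t$ corresponding to $g^t$ and plays $\pi_i(\hat g^t)$.
\item[-] Otherwise she plays $\alpha_i$ and sends arbitrary fixed messages.
\end{itemize}

\section{Properties}\label{sec:properties}

The first lemma shows that it does not matter which admissible history a player takes. It involves no probability.

\begin{lemma}\label{lem:agree}
If two admissible histories give some player the same log after stage $t+L-1$, then they have the same action profile at stage $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:agree}.
\end{proof}

\begin{example}
To see what the keys are for, let $G$ be the cycle $k,p,j,j',q$, and let $k$ play different actions in two histories $h$ and $h'$. Suppose that from then on $q$ announces in $h$ the logs she has in $h'$, while $p$ announces in $h'$ the logs she has in $h$. Without keys, $j$ and $j'$ would have the same logs in both histories forever. But $p$ issues to $\{k,j\}$ a key labeled with the log that $k$ has in $h'$. In $h'$, player $k$ releases this key, and it reaches $j$ through $q$ and $j'$. In $h$ it is not released, and $q$ would have to guess it.
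\end{example}

The second lemma expresses the fact that keys cannot be guessed. A key is \emph{hidden from $i$} if it is unexposed and $i$ is not its issuer, witness or checker. A distribution on histories of a given length is \emph{safe for $i$} if it is concentrated on admissible histories and, conditionally on the rest of the history, the keys hidden from $i$ are independent and uniform.

\begin{lemma}\label{lem:safe}
For every player $i$, the following hold.
\begin{itemize}
\item[$1$.] At every regular private history of $i$ there exists a safe belief.
\item[$2$.] A safe distribution remains safe after one more stage in which the other players follow $\sigma^*$ and $i$ uses any strategy.
\item[$3$.] A safe distribution almost surely remains safe when conditioned on the private history of $i$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

\begin{proposition}\label{prop:play}
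Suppose that player $i$ holds a safe belief after stage $T$ and that the others follow $\sigma^*$ from then on. Whatever strategy $i$ uses, almost surely $\sigma^*$ prescribes the mixed action $\pi_j(g^t)$ to every player $j\in N$ at every stage $t>T$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:safe}(2) and induction, the history before stage $t$ is almost surely admissible, so the private history of $j$ is regular. The history from which she reads $\hat g^t$ is also admissible, and gives her the same logs through stage $t-1$. By Lemma~\ref{lem:agree}, the two have the same action profiles through stage $t-L$. Hence $\hat g^t=g^t$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\bar\beta$ from Theorem~\ref{thm:FM} and put $\bar\delta=\bar\beta^{1/L}$. For $\delta>\bar\delta$, choose $\pi$ with payoff $v$ and construct $\sigma^*$ as in Section~\ref{sec:strategy}.

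\medskip\noindent\emph{Beliefs.}
Call a belief a \emph{breakdown belief} if it assigns probability one to all private histories being irregular. One exists at every irregular $h_i$. Indeed, take any history compatible with $h_i$. At its last stage, set to $1$ the spare field of every message sent by a player other than $i$ to a single neighbor other than $i$. This does not change $h_i$. Each $j\ne i$ has a neighbor other than $i$, and sees both that neighbor and herself violate the protocol at the same stage. Her private history is therefore irregular.

Now define beliefs by induction, starting from the empty history and applying Bayes' rule. For almost every observation, a safe belief is updated to a safe belief, by Lemma~\ref{lem:safe}(2) and (3), and a breakdown belief is updated to a breakdown belief. After the remaining observations, which form a null set, assign a safe belief if the new private history is regular (Lemma~\ref{lem:safe}(1)) and a breakdown belief otherwise. The resulting system obeys Bayes' rule wherever possible. It has safe beliefs at all regular private histories and breakdown beliefs at all others.

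\medskip\noindent\emph{Optimality.}
At an irregular private history, player $i$ expects the others to play $\alpha_{-i}$ forever, whatever she does. So $\sigma_i^*$ is optimal there.

Consider a regular private history of length $T$ and any continuation strategy of $i$. Let $W_i(g)$ be her normalized continuation payoff under $\pi$ after the history $g$ of $\Gamma^{\mathrm{pm}}_\beta(u)$. Let $t>T$. By Proposition~\ref{prop:play}, given the whole history before stage $t$, the others' actions have distribution $\pi_{-i}(g^t)$, independently of her own. Since $g^{t+L}=(g^t,a^t)$ and $\pi$ is subgame perfect,
\begin{equation}\label{eq:step}
(1-\delta^L)\,\E\,u_i(a^t)\ \le\ \E\,W_i(g^t)-\delta^L\,\E\,W_i(g^{t+L}).
\end{equation}
If she follows $\sigma_i^*$, she plays $\pi_i(g^t)$ and equality holds. Multiply \eqref{eq:step} by $\delta^{t-T-1}$ and sum over $t>T$. As $W_i$ is bounded, the right side telescopes, and we obtain
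\begin{equation}\label{eq:sum}
\E\Big[(1-\delta)\sum_{t>T}\delta^{t-T-1}u_i(a^t)\Big]\ \le\ \frac{1-\delta}{1-\delta^L}\sum_{t=T+1}^{T+L}\delta^{t-T-1}\,\E\,W_i(g^t),
\end{equation}
again with equality under $\sigma_i^*$. The lists $g^{T+1},\dots,g^{T+L}$ involve only stages up to $T$, so the right side of \eqref{eq:sum} does not depend on her continuation strategy. Hence $\sigma_i^*$ is optimal.

Finally, for $T=0$ these lists are empty and the right side of \eqref{eq:sum} equals $v_i$. The equilibrium payoff is therefore $v$.
\end{proof}

\section*{Concluding remarks and open problems}

Interiority was used only to invoke Theorem~\ref{thm:FM}. For any finite stage game on a 2-connected network with $n\ge3$, and any $\delta$, the proof shows that every subgame perfect equilibrium payoff of $\Gamma^{\mathrm{pm}}_{\delta^L}(u)$ is a PBE payoff of $\Gamma_\delta(G,u)$. The necessity of 2-connectedness, which \cite{Benso} quotes from \cite{RT}, is not part of Theorem~\ref{thm:main}, and we have not reproved it.

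At regular private histories, $\sigma^*$ is optimal under every safe belief, regardless of who is thought to have deviated and when. We do not claim optimality under beliefs that let a player predict a key hidden from her, and the theorem does not require it. The continuum of messages is what gives a correct guess probability zero. It would be interesting to know whether an equally short argument yields sequential equilibria with finite message sets.

\begin{thebibliography}{99}

\bibitem{BK} E. Ben-Porath and M. Kahneman. Communication in repeated games with private monitoring. \emph{Journal of Economic Theory}, 70:281--297, 1996.

\bibitem{Benso} A. Benso. A folk theorem for indefinitely repeated network games. arXiv:2507.10148, 2025.

\bibitem{Ellison} G. Ellison. Cooperation in the prisoner's dilemma with anonymous random matching. \emph{Review of Economic Studies}, 61:567--588, 1994.

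\bibitem{FIK} D. Fudenberg, Y. Ishii, and S. D. Kominers. Delayed-response strategies in repeated games with observation lags. \emph{Journal of Economic Theory}, 150:487--514, 2014.

\bibitem{FM86} D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica}, 54:533--554, 1986.

\bibitem{FM91} D. Fudenberg and E. Maskin. On the dispensability of public randomization in discounted repeated games. \emph{Journal of Economic Theory}, 53:428--438, 1991.

\bibitem{Gibbons} R. Gibbons. \emph{Game Theory for Applied Economists}. Princeton University Press, 1992.

\bibitem{HM} J. Y. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. \emph{Journal of the ACM}, 37:549--587, 1990.

\bibitem{Laclau} M. Laclau. Repeated games with local monitoring and private communication. \emph{Economics Letters}, 120:332--337, 2013.

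\bibitem{LRV} M. Laclau, L. Renou, and X. Venel. Communication on networks and strong reliability. \emph{Journal of Economic Theory}, article 105822, 2024. Earlier version: Robust communication on networks, arXiv:2007.00457.

\bibitem{Lamport} L. Lamport. Constructing digital signatures from a one way function. Technical Report CSL-98, SRI International, 1979.

\bibitem{PSL} M. Pease, R. Shostak, and L. Lamport. Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27:228--234, 1980.

\bibitem{RT} J. Renault and T. Tomala. Repeated proximity games. \emph{International Journal of Game Theory}, 27:539--559, 1998.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:agree}}\label{app:agree}

\begin{proof}
Let $h$ and $h'$ be admissible histories in which some player $k$ acts differently at stage $t$, and fix suspects for each. Let $D_s$ be the set of players whose logs after stage $s$ differ in $h$ and $h'$. A log contains the earlier ones, so $D_s\subseteq D_{s+1}$. Also $D_t$ contains $\{k\}\cup\Nb_k$, which has at least three members. We show that, from stage $t$ on, the set gains a member in every $2n-3$ stages until it equals $N$. This gives $D_{t+L-1}=N$, which proves the lemma.

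Suppose instead that $D_s=D_{s+2n-3}=D\ne N$ for some $s\ge t$, and let $B=\{s+1,\dots,s+2n-3\}$.

\medskip\noindent\emph{Two players do all the lying.}
Call a member of $D$ an \emph{exit} if she has a neighbor outside $D$. Player $k$ is not an exit, and deleting the exits separates her from $N\setminus D$. By 2-connectedness there are at least two exits. At each stage of $B$, every exit is the suspect in $h$ or in $h'$. Otherwise, by (A1), she would announce different logs in the two histories, and her outside neighbor would enter $D$. Hence there are exactly two exits $p$ and $q$, and at each stage of $B$ one is the suspect in $h$ and the other in $h'$.

Since $|B|=2n-3$, one of them, say $p$, is the suspect in $h'$ at $n-1$ stages $s_1<\dots<s_{n-1}$ of $B$. Take a path in $G_{-q}$ from $k$ to $N\setminus D$, and let $j$ be its first vertex outside $D$. The vertex before $j$ is an exit, so it is $p$. As $p\neq k$, there is a vertex $r$ just before $p$, and $r\in D\setminus\{p,q\}$. Consider the label
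\[
\ell=(s_1,p,r,j,w),\qquad\text{where $w$ is the log of $r$ after stage $s_1-1$ in $h'$.}
\]

\noindent\emph{In $h'$, player $j$ confirms $\ell$ during $B$.}
There is a path from $r$ to $j$ in $G_{-p}$ with at most $n-2$ edges. At the $n-2$ stages $s_2,\dots,s_{n-1}$ the suspect is $p$, so everyone on this path follows the protocol. Player $r$ announces $(\ell,x_\ell)$ at stage $s_2$ by rule (a), the next player on the path announces it at stage $s_3$ by rule (b), and so on. Thus $j$ confirms $\ell$ by stage $s_{n-1}$.

\medskip\noindent\emph{In $h$, she does not.}
The suspect at stage $s_1$ is $q$, so (A2) applies to the key with label $\ell$. Its witness $r$ and its checker $j$ follow the protocol throughout $B$, since neither is an exit. As $r\in D=D_{s_1-1}$, her log after stage $s_1-1$ in $h$ is not $w$, so rule (a) does not release this key. By \eqref{eq:expose}, neither $r$ nor $j$ exposes it during $B$. By (A2), it is still unexposed at the end of $B$, so $\ell$ has not been confirmed.

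\medskip
The logs of $j$ in $h$ and $h'$ therefore differ at the end of $B$. This contradicts $j\notin D$.
\end{proof}

\section{Proof of Lemma \ref{lem:safe}}\label{app:safe}

\begin{proof}
Let $Z$ be the rest of the history, that is, the history with the keys hidden from $i$ erased from the messages that issue them. Player $i$ neither sends nor receives those messages, so $Z$ determines her private history. This proves part 3. By \eqref{eq:expose}, $Z$ also determines all logs.

For part 1, take an admissible history compatible with $h_i$. Redraw the hidden keys independently and uniformly, leaving everything else as it is. Almost surely the new values differ from the finitely many numbers that were announced. The same keys are then exposed by the same players, so $Z$, the logs and $h_i$ are unchanged, and (A2) still holds. The announcements required of non-suspects are unchanged too. Indeed, rule (b) depends only on earlier announcements, and rule (a) never required a non-suspect to announce a hidden key, since that key would have been exposed. So (A1) still holds, and the resulting distribution is a safe belief at $h_i$.

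For part 2, name $i$ the suspect of the new stage. The other players have regular private histories, so they follow the protocol and (A1) holds. By \eqref{eq:expose}, they expose keys only as witnesses. If $i$ exposes a key of which she is neither witness nor checker, that key was hidden from her. Given $Z$, it is uniform and independent of the finitely many numbers she announces, so this event has probability zero. Thus (A2) holds almost surely.

Outside that null event, the hidden keys that become exposed are those released by rule (a), and $Z$ determines which they are. The values of the remaining hidden keys affect no move at the new stage, because the others' mixed actions depend only on their logs. The new keys issued by the others are fresh uniform draws. Hence the keys hidden from $i$ after this stage are again independent and uniform given the rest of the history.
\end{proof}

\end{document}
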